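# Shallow Graph Neural Networks Recover Branch Length Posteriors up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian phylogenetics often computes branch length distributions by running a shallow graph neural network (GNN) on node features that minimize the Dirichlet energy. These features identify the tree topology. However, it has been unknown whether a network that sees a bounded neighborhood can reproduce a posterior that depends on the whole tree. In this paper, we show that it can, once one scalar parameter is added to the energy. For the two-state symmetric model with branch lengths below the Kesten–Stigum length, one explicit network approximates the exact marginal posterior at every edge of every topology, to any prescribed total variation error. Neither its depth nor the required number of sites depends on the number of taxa. The threshold is sharp: above it, there are priors for which every network of bounded depth on these features has error close to one. For the Jukes–Cantor model, we prove the same guarantee when branches are short, and a guarantee at typical edges under the standard uniform and exponential priors.

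## 1 Introduction

Bayesian phylogenetics infers a tree topology and its branch lengths from aligned sequences. Variational Bayesian phylogenetic inference (VBPI; Zhang & Matsen, 2019) needs a branch length distribution for each of superexponentially many topologies, so these distributions must share parameters. The accuracy lost through this amortization is a substantial part of the error of VBPI (Zhang, 2020).

Zhang (2023) proposed to amortize with learnable topological features. The tips receive one hot vectors, the interior nodes receive the vectors that minimize the Dirichlet energy, and a GNN with very few layers outputs a Lognormal distribution for each edge. This construction has been widely reused (Xie & Zhang, 2023; Mimori & Hamada, 2023; Xie et al., 2024). Its theoretical support is an identifiability theorem: the full set of features determines the topology. That theorem leaves open whether the output can be accurate. Each edge sees only the features near it, while its posterior depends on all the sequences, the entire topology, and $2N-4$ other unknown branch lengths.

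Even the statistical side of this question is open. The classical Bernstein–von Mises theorem describes the posterior on a fixed tree. For large trees, the closest guarantees we know are those of Clancy et al. (2025a;b) for maximum likelihood. They assume two states, branch lengths that are all of one sufficiently small order, and a number of sites exponential in the diameter of the tree.

In this paper, we prove the following.

- **Bounded depth suffices (Theorem 1).** A GNN of depth $T$ recovers the marginal posterior of every branch length with error $O(T^{-c})$, once the number of sites exceeds a constant that does not depend on the tree. This holds throughout the Kesten–Stigum phase for two states, and for short branches with any number of states. In particular, it gives a Bernstein–von Mises theorem that is uniform in the number of taxa. To our knowledge it is the first such theorem.
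- **The threshold is sharp (Theorem 2).** Beyond the Kesten–Stigum length, the data can determine a branch length accurately while the nearby features reveal nothing about it.
- **The standard model is covered at typical edges (Theorem 3).** With a uniform prior on topologies, no bound on the branch lengths is needed. This includes the Jukes–Cantor model with exponential priors used in the VBPI benchmarks.

The analysis also exposes a weakness of the original features on unbalanced trees. We repair it with one scalar parameter, at no extra computational cost.

## 2 Background

**Notation.** Let $\tau$ be an unrooted bifurcating topology with $N\ge3$ tips, interior nodes $V^o$, and branch lengths $\boldsymbol q=(q_j)$. We use the symmetric model with $r$ states. The case $r=2$ is the Cavender–Farris–Neyman model, and $r=4$ is the Jukes–Cantor model. We identify the states with a set $\Omega\subset\mathbb R^{r-1}$ of $r$ unit vectors forming a regular simplex centered at $0$.

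The *$\theta$-channel* keeps a state with probability $\theta$ and otherwise redraws it uniformly. At each site, the states $\sigma_v$ start from a uniform state and evolve along edge $j$ by the $\theta_j$-channel, where $\theta_j=e^{-q_j}$. Thus $(r-1)q_j/r$ is the expected number of substitutions. We write $\Theta_{uv}$ for the product of the $\theta_j$ between $u$ and $v$, so that $\mathbb E[\sigma_v\mid\sigma_u]=\Theta_{uv}\sigma_u$. The *Kesten–Stigum length* is
$$g^*=\tfrac12\log2 .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Phylogenetic posterior.** The alignment $\boldsymbol Y=(Y_{i,m})$ records the tip states at $M$ sites, which are independent given $(\tau,\boldsymbol q)$. The branch lengths are a priori independent, with a density $\pi$ that is continuous and positive on an interval $(f,g)$ and zero outside it. Put $\bar\theta=\mathbb E_\pi\theta$. Our target is the marginal posterior $p(q_e\mid\tau,\boldsymbol Y)$, with all other lengths integrated out. Unless stated otherwise, the positive constants $c,C$ depend only on $r,f,g$.

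**Graph neural networks.** For an edge $e$ and $R\ge1$, let $B_R$ be the subtree of nodes within distance $R$ of an endpoint of $e$. Its *terminals* (nodes of degree one) are either tips of $\tau$ or *boundary nodes*. After $T$ rounds of message passing, the endpoints of $e$ can know $B_T$ with its node features. As usual in the study of expressive power, we do not restrict the update and readout functions. A *depth $T$ parameterization* is therefore a rule that maps $\boldsymbol Y$ and the featured ball $B_T$ to a distribution $Q_e$. Its error is
$$\mathrm{err}(\tau,e)=\mathbb E\,\mathrm{TV}\big(p(q_e\mid\tau,\boldsymbol Y),\,Q_e\big),$$
where $\boldsymbol q$ is drawn from the prior and $\boldsymbol Y$ from the model on $(\tau,\boldsymbol q)$.

**Influence functions.** Let $P_t$ be the law of the terminal states of a bifurcating tree with positive branch lengths $t$. Let $s_j$ be its scores and $\mathcal I(t)$ its Fisher information matrix. Path lengths are the negative logarithms of the pairwise correlations $\mathbb E\langle\sigma_u,\sigma_v\rangle$. Fitting branch lengths to them by least squares gives a map $P\mapsto\hat t(P)$ that is smooth near each $P_t$ and satisfies $\hat t(P_t)=t$. In particular, $\mathcal I(t)$ is invertible.

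An *influence function* for the length of $e$ is a centered function $\psi$ of an observation whose expectation has gradient $\boldsymbol 1_e$ with respect to the branch lengths. Here $\psi$ is held fixed during differentiation. For $P_t$, the influence function of least variance and its variance are
$$\psi_t=\sum_j(\mathcal I(t)^{-1})_{ej}\,s_j,\qquad V(t)=(\mathcal I(t)^{-1})_{ee}.$$
We call $\psi_t$ *efficient*.

## 3 Proposed Method

In this section, we describe the features and the network, and then state the properties on which the main results rest. We assume $0<f<g<g^*$. All proofs are in Appendix A.

### 3.1 Interior Node Embedding

Give tip $i$ the one hot vector $\boldsymbol x_i\in\mathbb R^N$, and choose the interior features to minimize
$$\ell_\beta=\sum_{(u,v)\in E}|\boldsymbol x_u-\boldsymbol x_v|^2-(3-\beta)\sum_{u\in V^o}|\boldsymbol x_u|^2 .$$
The choice $\beta=3$ gives the features of Zhang (2023). A tree of maximum degree three has adjacency spectral radius at most $2\sqrt2$ (see, e.g., Xie et al., 2025), so $\ell_\beta$ is strictly convex for $\beta>2\sqrt2$. We take
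$$\beta=2\bar\theta+1/\bar\theta\in(2\sqrt2,3).$$
This tends to $3$ for short branches and to $2\sqrt2$ as $2\bar\theta^2\downarrow1$.

The minimizer satisfies $\beta\boldsymbol x_u=\sum_{v\in\mathcal N(u)}\boldsymbol x_v$ at each interior node, and Zhang's two-pass algorithm applies with $\beta$ in place of the degree. For adjacent nodes $v,u$, elimination on the side of $v$ gives
$$\boldsymbol x_v=c_{v\to u}\boldsymbol x_u+\boldsymbol d_{v\to u}.\tag{1}$$
If $v$ is a tip, then $c_{v\to u}=0$ and $\boldsymbol d_{v\to u}=\boldsymbol x_v$. If $v$ has two other neighbors $w,w'$, then
$$c_{v\to u}=\frac1{\beta-c_{w\to v}-c_{w'\to v}},\qquad \boldsymbol d_{v\to u}=c_{v\to u}(\boldsymbol d_{w\to v}+\boldsymbol d_{w'\to v}).\tag{2}$$

**Lemma 1.** *Let $\kappa=1/(2\bar\theta)<1/\sqrt2$. For all adjacent $v,u$, we have $0\le c_{v\to u}\le\kappa$ and*
$$\sum_i\boldsymbol d_{v\to u}[i]\,\bar\theta^{\,\mathrm{dist}(v,i)}=1-\frac{c_{v\to u}}{\bar\theta}\in\Big[1-\frac1{2\bar\theta^2},\,1\Big].\tag{3}$$
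*If $u$ is interior, then $c_{v\to u}=\min_i\boldsymbol x_v[i]/\boldsymbol x_u[i]$. Hence $\boldsymbol d_{v\to u}$ can be computed from $\boldsymbol x_u$ and $\boldsymbol x_v$.*

Equation (3) says that the weighted vote $\sum_i\boldsymbol d_{v\to u}[i]Y_{i,m}$ carries a signal of constant size about $\sigma_v$, whatever the topology. For $\beta=3$ this fails. Suppose the subtree has one tip at depth $k$ and all others at depth at least $n$. As $n\to\infty$, the contribution of the deep tips tends to zero in $L^2$. The vote is then decided by one tip, whose correlation with $\sigma_v$ is only $\bar\theta^k$.

### 3.2 Branch Length Parameterization via Graph Neural Networks

The following depth $T$ parameterization is the same for all topologies.

**Algorithm 1: Branch length distribution of an edge $e$**

1. For each boundary node $v$ of $B_T$, with neighbor $u$ in $B_T$, and each site $m$, set
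$$Z_{v,m}=\sum_i\boldsymbol d_{v\to u}[i]\,Y_{i,m},\qquad p_{v,m}(a)=\frac1r\Big(1+\frac{\langle a,Z_{v,m}\rangle}{\max(T^4,|Z_{v,m}|)}\Big),\quad a\in\Omega .$$
For each tip $v$ in $B_T$, let $p_{v,m}$ be the point mass at $Y_{v,m}$.
2. Form the pattern frequencies $\widehat P=\frac1M\sum_m\bigotimes_vp_{v,m}$ on the terminals of $B_T$.
3. In the model on the tree $B_T$, compute
$$\hat t=\hat t(\widehat P),\qquad \hat q=\hat t_e+\sum_y\widehat P(y)\,\psi_{\hat t}(y),\qquad \widehat V=V(\hat t).$$
4. Return the Lognormal distribution whose logarithm has mean $\log\hat q$ and variance $\widehat V/(M\hat q^2)$. If a step is undefined, return a fixed distribution.

Step 3 is the classical one-step estimator. Applying (2) directly to the sequences computes all votes in $O(NM)$ operations. For fixed $T$, the distributions of all edges therefore cost $O(NM)$ arithmetic operations.

### 3.3 Representation Power

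We first show that the features act as weak, noisy observations of the boundary states.

**Lemma 2.** *Given $\boldsymbol q$, a draw from $p_{v,m}$ is the state of $v$ at site $m$ passed through an $\eta_v$-channel, where $\eta_v$ depends only on the lengths beyond $v$. These channels are independent. With prior probability at least $1-C2^{-T}$, every boundary node of $B_T$ has $\eta_v\ge T^{-6}$.*

Next, we show that message passing removes this noise. A *noisy tree of height $k$ and quality $\eta$* is a rooted bifurcating tree of height at most $k$, with lengths in $[f,g]$. Each terminal is either observed exactly, or has depth $k$ and is observed through an $\eta_v$-channel with $\eta_v\ge\eta$. Write $\sigma$ for the root state, $A$ for the terminal states, and $\widetilde A$ for their observed versions. Put $\eta_*=2-e^{2g}>0$.

**Lemma 3.** *A sample from the law of $\sigma$ given $\widetilde A$ is $\sigma$ passed through an $\eta'$-channel, where*
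$$\eta'=\mathbb E\big|\mathbb E[\sigma\mid\widetilde A]\big|^2\ge\big(\eta_*^{-1}+\eta^{-2}(e^{2g}/2)^k\big)^{-1}.$$

**Lemma 4 (Forgetting).** *For each $r\ge3$ there is $g_r\in(0,g^*)$, with $g_4=1/30$, such that the following holds. Suppose*
$$r=2\ \text{ and }\ g<g^*,\qquad\text{or}\qquad r\ge3\ \text{ and }\ g\le g_r.\tag{4}$$
*Then the conditional mutual information satisfies $I(\sigma;A\mid\widetilde A)\le C\rho^k$, where $C$ and $\rho<1$ depend only on $r,f,g,\eta$.*

Lemmas 3 and 4 treat the branch lengths as known. The next lemma controls the cost of not knowing them.

**Lemma 5.** *Consider any bifurcating tree with positive lengths $t$, whose interior edges have length at most $g<g^*$ and whose pendant edges have length at most $h$. The smallest eigenvalue of $\mathcal I(t)$ is at least a positive constant depending only on $r,g,h$.*

Let $A_R$ denote the true terminal states of $B_R$ at one site, with efficient influence function $\psi_R$ and variance $V_R$. Let $\widetilde\psi$ and $\widetilde V$ be the same objects for the noisy observation of $B_T$ in Lemma 2. This observation follows the model on $B_T$ with each boundary edge lengthened by $-\log\eta_v$.

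**Lemma 6 (Efficiency).** *Assume (4). For $T\ge C$, if the lengths in $B_T$ lie in $[f,g]$ and all $\eta_v\ge T^{-6}$, then*
$$\|\widetilde\psi-\psi_T\|^2=\widetilde V-V_T\le CT^{-c},\qquad c\le V_T\le\widetilde V\le C .$$

Thus the features are almost as informative about $q_e$ as the true ancestral sequences on the boundary would be.

## 4 Main Results

### 4.1 All Edges of All Topologies

**Theorem 1 (Posterior recovery).** *Assume $f>0$ and (4). Then Algorithm 1 satisfies*
$$\limsup_{M\to\infty}\ \sup_{N,\,\tau,\,e}\ \mathrm{err}(\tau,e)\le CT^{-c}.$$

The supremum is taken before the limit. For every $\varepsilon>0$, there are therefore a depth $T=\varepsilon^{-O(1)}$ and a number $M_0$ such that the error is at most $\varepsilon$ for all $M\ge M_0$, on trees of any size. The proof also shows that the posterior is close to a normal law with variance of order $1/M$, with the same uniformity.

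Averaging over any prior on $\tau$ gives the same bound when $\boldsymbol Y$ is drawn from the model and $\tau$ from $p(\tau\mid\boldsymbol Y)$. This is the situation of amortized inference, and it requires no concentration of the topology posterior.

### 4.2 Sharpness of the Threshold

Let $\tau_n$ consist of an edge $e$ with two complete binary trees of depth $n$ attached at each end. Label its tips uniformly at random.

**Theorem 2 (Sharpness).** *Let $r=2$ and $0<f<g<\infty$, and suppose*
$$2(\mathbb E_\pi\theta)^2<1<2\,\mathbb E_\pi\theta^2 .\tag{5}$$
*For every $\varepsilon>0$ there is $M_0$ such that, for all $M\ge M_0$, all $T$, and all depth $T$ parameterizations on the features with any $\beta>2\sqrt2$,*
$$\limsup_{n\to\infty}\ \mathbb E\,\mathrm{err}(\tau_n,e)\ge1-\varepsilon .$$
*Priors satisfying (5) exist for every $g>g^*$.*

Here the parameterization may vary with $n$, may depend on $\boldsymbol Y$ in any way, and need not be Lognormal. Hence, for two states and the worst prior with lengths bounded by $g$, the limiting error jumps from $0$ to $1$ as $g$ crosses $g^*$.

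### 4.3 Typical Edges under the Uniform Prior

The interior features are essential for edges far from every tip. In a uniformly random topology such edges are rare, and the nearby tips suffice for the others. The *tip version* of Algorithm 1 discards the boundary nodes. It runs steps 2–4 on the subtree spanned by the tips in $B_T$, with nodes of degree two suppressed.

**Theorem 3.** *Let $r\ge2$ and $0\le f<g\le\infty$ be arbitrary. Let $\tau$ be a uniform topology on $N$ tips and $e$ a uniform edge. Then the tip version satisfies*
$$\lim_{T\to\infty}\ \limsup_{M\to\infty}\ \sup_N\ \mathbb E\,\mathrm{err}(\tau,e)=0 .$$

## 5 Conclusion

We showed that Dirichlet features with one extra parameter allow a GNN of bounded depth to recover branch length posteriors on trees of any size. For two states, we found the branch length at which this stops being true.

The results have three limitations. First, they concern representation and not training. The readout has size doubly exponential in $T$, and $M_0$ is not explicit. Second, they concern posterior marginals, which generally differ from the factors of the diagonal approximation that maximizes the evidence lower bound. Third, for the Jukes–Cantor model, Theorem 1 reaches $0.025$ substitutions per site, while $g^*$ corresponds to about $0.26$. Lemma 4 is the only step that needs this restriction, and we leave its extension to all $g<g^*$ open.

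## Appendix A. Proofs for Lemmas and Theorems

We repeatedly use the fact that a channel from $\Omega$ to $\Omega$ that commutes with permutations is determined by its correlation $\eta=\mathbb E\langle\text{input},\text{output}\rangle$. It is the $\eta$-channel, with the same transition formula if $\eta<0$.

### Proof for Lemma 1

Since $1/(\beta-2\kappa)=\kappa$, the bound on $c_{v\to u}$ follows from (2) by induction. Equation (3) holds at tips. At an interior node, the induction hypothesis shows that its left side equals
$$c_{v\to u}\,(2\bar\theta-c_{w\to v}-c_{w'\to v})=c_{v\to u}\,(1/c_{v\to u}-1/\bar\theta).$$

The vector $\boldsymbol d_{v\to u}$ is positive on the tips on the side of $v$ and zero on the others. For interior $u$, the vector $\boldsymbol x_u=\sum_v\boldsymbol d_{v\to u}/(\beta-\sum_vc_{v\to u})$ is positive, because $\beta>3\kappa$. The last claim now follows from (1). ∎

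### Proof for Lemma 2

The draw uses only tips beyond $v$ and commutes with permutations of $\Omega$. This proves the first two claims. For the last, we may assume $T$ is large.

Root the subtree beyond $v$ at $v$. Write $|w|$ for depth, $w^-$ for the parent of $w$, and $\theta_w$ for the parameter of the edge $w^-w$. Abbreviate the messages directed toward $e$ by $c_w,\boldsymbol d_w$. Let $\gamma_w\le\kappa^{|w|}$ be the product of $c$ over the strict ancestors of $w$, and set
$$\mu_w=\sum_i\boldsymbol d_w[i]\,\Theta_{wi}.$$
By (3), its prior mean $\bar\mu_w$ lies in $[c,1]$. At one site,
$$Z_v=\mu_v\sigma_v+\sum_{w\ne v}\gamma_w\mu_w(\sigma_w-\theta_w\sigma_{w^-}).$$
Given $\boldsymbol q$, these terms are orthogonal, so
$$\mathbb E[\langle\sigma_v,Z_v\rangle\mid\boldsymbol q]=\mu_v,\qquad s^2:=\mathbb E[|Z_v|^2\mid\boldsymbol q]\le\sum_w\gamma_w^2\mu_w^2 .\tag{6}$$

*Upper tail.* Let $\mu^{(k)}$ be the conditional mean of $\mu_v$ given the lengths down to depth $k$. Then
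$$\mu^{(k)}-\mu^{(k-1)}=\sum_{|w|=k}\gamma_w\Theta_{vw^-}\bar\mu_w\,(\theta_w-\bar\theta).$$
The coefficients lie in $[0,\kappa^k]$ and sum to at most $2\mu^{(k-1)}$. Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda\mu^{(k)}}\le\mathbb E\,e^{(\lambda+\lambda^2\kappa^k/4)\mu^{(k-1)}}.$$
Iterate from the deepest level with $\lambda=1/4$. The coefficient stays below $1$ because $\sum_{k\ge1}\kappa^k<3$. Hence $\mathbb Ee^{\mu_v/4}\le e$, and the same holds for every $\mu_w$.

Since $\sum_w\gamma_w^2\le\sum_k(2\kappa^2)^k\le C$, Minkowski's inequality bounds the $L^p$ norm of $s^2$ by $Cp^2$. Markov's inequality with $p=T$ gives $\mathbb P(s^2>4CT^2)\le4^{-T}$.

*Lower tail.* Let $k=\lceil2\log_2T\rceil$. Summing over the nodes at depth $k$ and the tips at smaller depth gives
$$\mu_v\ge e^{-gk}X,\qquad X=\sum_w\gamma_w\bar\theta^{|w|}\mu_w,\qquad \mathbb EX=\bar\mu_v .$$
The tip terms are deterministic. The other terms are independent and nonnegative, and their second moments sum to at most $C2^k4^{-k}$. The Chernoff bound, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\mathbb P(X<\bar\mu_v/2)\le\exp(-c2^k)$. As $e^{-gk}\ge2^{-k/2}$, we have $\mu_v\ge c/T$ except with probability $\exp(-cT^2)$.

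*The channel parameter.* Put $z=Z_v/T^4$. The draw has conditional mean $z/((r-1)\max(1,|z|))$, and $|z-z/\max(1,|z|)|\le|z|^2$. Outside the two exceptional events, (6) gives
$$\eta_v\ge\frac{\mu_vT^{-4}-s^2T^{-8}}{r-1}\ge T^{-6}.$$
A union bound over at most $2^{T+1}$ boundary nodes completes the proof. ∎

### Proof for Lemma 3

At a terminal, let $U_v$ be the observed state divided by $\eta_v$, with $\eta_v=1$ for exact observations. At any other node, let $U_u=\frac12\sum_wU_w/\theta_w$, summed over its two children. Then $\mathbb E[U_u\mid\sigma_u]=\sigma_u$ and
$$\mathbb E|U_u|^2\le\tfrac12+\tfrac12e^{2g}\max_w\mathbb E|U_w|^2 .$$
The fixed point of this recursion is $\eta_*^{-1}\ge1$. So at the root, $\mathbb E|U|^2\le\eta_*^{-1}+\eta^{-2}(e^{2g}/2)^k$.

With $X=\mathbb E[\sigma\mid\widetilde A]$, we have $1=\mathbb E\langle X,U\rangle$, and hence $\mathbb E|X|^2\ge1/\mathbb E|U|^2$. Posterior sampling commutes with permutations and has correlation $\mathbb E|X|^2$. ∎

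### Proof for Lemma 4

An *experiment* is an observation of a uniform state whose law is equivariant under permutations of $\Omega$. Write $\theta A$ for $A$ preceded by a $\theta$-channel. Write $A\star B$ for conditionally independent observations $A,B$ of the same state. The exact observations below a node $u$ with children $w,w'$ satisfy $A_u=\theta_wA_w\star\theta_{w'}A_{w'}$, and so do the noisy ones.

Let $p$ and $\tilde p=\mathbb E[p\mid\widetilde A]$ be the posterior vectors of the root given $A$ and $\widetilde A$. The information $I(\sigma;A\mid\widetilde A)$ is the expected difference of their entropies, and entropy is Hölder continuous on the simplex. It therefore suffices to prove that $\mathbb E|p-\tilde p|^2$ decays exponentially in $k$.

**Two states.** Let $X_A$ be the posterior mean under $A$, and define
$$G_A(t)=\mathbb E\frac{X_A^2}{1-tX_A^2},\qquad0\le t<1 .$$
Write $A\preceq B$ if $G_A\le G_B$ everywhere. Since $G_{\theta A}(t)=\theta^2G_A(\theta^2t)$, this order is preserved by adding an edge. If the state has prior mean $h\in(-1,1)$, the expected posterior variance under $A$ is
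$$(1-h^2)\,\mathbb E\frac{1-X_A^2}{1+hX_A}=(1-h^2)\big(1-(1-h^2)G_A(h^2)\big).$$
So $A\preceq B$ means that $B$ leaves no more variance than $A$ under any prior. By conditioning on the other observation, we see that the order is also preserved by $\star$.

We claim that, for $0<\lambda\le1$,
$$G_{\lambda A\star\lambda B}-G_{\lambda(A\star B)}\ge2\lambda^2(1-\lambda^2)\,\mathbb E[X_A^2(1-X_A^2)]\,\mathbb E[X_B^2(1-X_B^2)]\tag{7}$$
whenever $|X_A|,|X_B|<1$. The variables $a=|X_A|$ and $b=|X_B|$ are independent of each other and of the state. Given them, the experiments are equivalent to an $a$-channel and a $b$-channel, so it suffices to treat that case. Then $|X_{A\star B}|$ equals $x_\pm=|a\pm b|/(1\pm ab)$ with probability $(1\pm ab)/2$.

Put $s=\lambda^2t$ and
$$H(y)=\frac12\sum_\pm\frac{(a\pm b)^2(1\pm y)}{(1\pm y)^2-s(a\pm b)^2}.$$
The left side of (7) is $\lambda^2(H(\lambda^2ab)-H(ab))$. The denominators are positive on $[\lambda^2ab,ab]$. The function $H$ is convex there, since $2u/(u^2-v^2)=1/(u-v)+1/(u+v)$. Moreover,
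$$-H'(ab)=\tfrac12\big(\phi(x_+^2)-\phi(x_-^2)\big),\qquad\phi(y)=\frac{y(1+sy)}{(1-sy)^2}.$$
As $\phi'\ge1$,
$$-H'(ab)\ge\frac{x_+^2-x_-^2}2=\frac{2ab(1-a^2)(1-b^2)}{(1-a^2b^2)^2}.$$
The tangent inequality $H(\lambda^2ab)-H(ab)\ge-(1-\lambda^2)ab\,H'(ab)$ now proves (7).

Apply (7) to $\theta_wA_w$ and $\theta_{w'}A_{w'}$. Their posterior means have modulus at most $e^{-f}$, and second moment at least $c$ by Lemma 3. So the right side of (7) is at least $c\lambda^2(1-\lambda^2)$. Also $|X_{A_u}|\le2e^{-f}/(1+e^{-2f})<1$, so the derivative of $G_{\lambda A_u}(t)$ with respect to $\lambda^2$ is at most $C$. Hence there is a constant $\delta\in(0,1)$ such that
$$\lambda'A_u\preceq\lambda\theta_wA_w\star\lambda\theta_{w'}A_{w'},\qquad\text{where }\lambda'^2=\lambda^2+\delta\lambda^2(1-\lambda^2).$$

Set $\lambda_0=\eta$ and $\lambda_{j+1}=\lambda_j'$. By induction, $\lambda_jA_u\preceq\widetilde A_u$ at every node of depth $k-j$. At exactly observed terminals this is trivial. At the root, taking $t=0$ gives
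$$\mathbb E(X_A-X_{\widetilde A})^2=\mathbb EX_A^2-\mathbb EX_{\widetilde A}^2\le1-\lambda_k^2\le(1-\delta\eta^2)^k .$$

**More states.** Let
$$\zeta(p)=\frac1{r-1}\sum_{a\ne b}\sqrt{p_ap_b},$$
and let $\zeta(A)$ be the mean of $\zeta$ at the posterior vector under $A$. By symmetry, $\zeta(A)=\sum_y\sqrt{A(y\mid a)A(y\mid b)}$ for any $a\ne b$. Hence $\zeta(A\star B)=\zeta(A)\zeta(B)$.

For a direction $h$ with $\sum_ah_a=0$, put $W_{ab}=h_ap_b-h_bp_a$. Then
$$-D^2\zeta(p)[h,h]=\frac1{2(r-1)}\sum_{a<b}\frac{W_{ab}^2}{(p_ap_b)^{3/2}}\ge\frac{|h|^2}{2(r-1)},\tag{8}$$
because $\sum_{a<b}W_{ab}^2/(p_ap_b)=\sum_ah_a^2/p_a$.

Adding an edge maps $p_a$ to $p'_a=\theta p_a+\epsilon$, where $\epsilon=(1-\theta)/r$, and maps $h$ to $\theta h$. Using $h_a=\sum_dW_{ad}$, we obtain
$$W'_{ab}=(\theta^2+2\theta\epsilon)W_{ab}+\theta\epsilon\sum_{d\ne a,b}(W_{ad}-W_{bd}),$$
$$p'_ap'_b\ge(\theta^2+2\theta\epsilon)p_ap_b+\theta\epsilon\sum_{d\ne a,b}(p_ap_d+p_bp_d).$$
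Cauchy–Schwarz gives $(\sum x_i)^2/(\sum y_i)^{3/2}\le\sum x_i^2/y_i^{3/2}$ for positive $y_i$. Since $\theta^2+2\theta\epsilon\le1$ and $\theta\epsilon\le g/r$, an edge multiplies the sum in (8) by at most
$$L=1+2(r-2)\sqrt{g/r}.$$
Thus $p\mapsto L\zeta(p)-\zeta(p')$ is concave. Put $\Delta_u=\zeta(\widetilde A_u)-\zeta(A_u)\in[0,1]$. Jensen's inequality gives
$$0\le\zeta(\theta_w\widetilde A_w)-\zeta(\theta_wA_w)\le L\Delta_w .$$

Fix $s\in(0,e^{-g}\eta_*)$. By Lemma 3, outside a bounded number of the deepest levels, $\theta_w\widetilde A_w$ can be processed into an $s$-channel. Processing can only increase $\zeta$, so
$$\zeta(\theta_w\widetilde A_w)\le z(s):=\frac{2\sqrt{(1-s)(1+(r-1)s)}+(r-2)(1-s)}r .$$
Multiplicativity now gives $\Delta_u\le2Lz(s)\max_w\Delta_w$.

As $g\to0$ we can take $s\to1$, so $2Lz(s)<1$ for small $g$. For $r=4$ and $g\le1/30$, we have $e^{-g}\eta_*>0.9$, $z(0.9)<0.355$ and $L<1.366$. Hence $2Lz(0.9)<0.97$. So $\Delta$ at the root decays exponentially, and (8) gives $\mathbb E|p-\tilde p|^2\le C\Delta$. ∎

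### Proof for Lemma 5

Constants in this proof depend on $r,g,h$. Identify the states with $\mathbb Z/r\mathbb Z$ and put $\chi(a)=e^{2\pi\mathrm ia/r}$. Along edge $j$, the state changes by an independent increment $\xi_j$ with $\mathbb E\chi(\xi_j)=e^{-t_j}$.

For an interior node $u$ and a neighbor $v$, define
$$U_{v\to u}=\begin{cases}e^{t_{uv}}\chi(\sigma_v)&\text{if $v$ is a terminal},\\ e^{t_{uv}}(U_{w\to v}+U_{w'\to v})/2&\text{if $v$ has other neighbors }w,w'.\end{cases}$$
The recursion in the proof of Lemma 3 gives $\mathbb E|U_{v\to u}|^2\le C$.

*Influence functions.* Freeze these functions and vary the lengths. Then $\mathbb E[U_{v\to u}\mid\sigma_u]=\nu_{v\to u}\chi(\sigma_u)$, where $\nu_{v\to u}=1$ at $t$. Its gradient at $t$ is
$$\nabla\nu_{v\to u}=-\boldsymbol 1_{uv}+\tfrac12(\nabla\nu_{w\to v}+\nabla\nu_{w'\to v}),\tag{9}$$
with the last term absent if $v$ is a terminal.

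For each interior $u$ and each pair $v,v'$ of its neighbors, let $W=\mathrm{Re}(U_{v\to u}\overline{U_{v'\to u}})$. The mean of $W$ has gradient $\nabla\nu_{v\to u}+\nabla\nu_{v'\to u}$. The three such sums at $u$ determine each $\nabla\nu_{v\to u}$. By (9), every edge $j$ therefore has an influence function $\varphi_j$ that is a centered combination, with bounded coefficients, of the variables $W$ at its endpoints.

*A variance bound.* Index these variables as $W_\alpha$, located at nodes $u_\alpha$. We claim that, for every real vector $b$,
$$\mathrm{Var}\Big(\sum_\alpha b_\alpha W_\alpha\Big)\le C|b|^2.\tag{10}$$
Each $W_\alpha$ is a function of the increments alone. Let $j=xy$ be an edge, with $x$ nearer to $u=u_\alpha$. Resampling $\xi_j$ multiplies all characters beyond $j$ by one common phase.

Suppose $j$ lies in the direction of $v$. The part of $U_{v\to u}$ beyond $j$ is $U_{y\to x}$ times a coefficient of at most $\kappa_0^{\mathrm{dist}(u,x)}$, where $\kappa_0=e^g/2<1/\sqrt2$. So $W_\alpha$ changes by at most
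$$2\kappa_0^{\mathrm{dist}(u,x)}\,|U_{y\to x}|\,|U_{v'\to u}| .$$
The two moduli depend on disjoint sets of increments. The change therefore has $L^2$ norm at most $C\kappa_0^{\mathrm{dist}(u,x)}$. The direction of $v'$ is symmetric, and edges in the third direction have no effect. The Efron–Stein and Minkowski inequalities bound the variance in (10) by
$$C\sum_j\Big(\sum_\alpha|b_\alpha|\,\kappa_0^{\mathrm{dist}(u_\alpha,j)}\Big)^2 .$$

It remains to bound the operator norm of the matrix $(\kappa_0^{\mathrm{dist}(u,x)})_{u,x}$. Root the tree and give $x$ the weight $2^{-\mathrm{depth}(x)/2}$. At most $3\cdot2^{k-i}$ nodes are reached from $u$ by $i$ steps up and $k-i$ steps down. Each has $2^{i-k/2}$ times the weight of $u$. The Schur test bounds the norm by $3\sum_k(k+1)(\sqrt2\kappa_0)^k<\infty$. This proves (10).

*Conclusion.* For any real vector $a$,
$$|a|^2=\mathrm{Cov}\Big(\sum_ja_j\varphi_j,\ \sum_ja_js_j\Big)\le C|a|\sqrt{a^\top\mathcal I(t)\,a},$$
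which gives the stated bound. ∎

### Proof for Lemma 6

*Orthogonality.* Consider an observation whose conditional law given $A_R$ does not depend on the lengths in $B_R$, and let $\psi'$ be an influence function for it. For each score $s_j$ of $A_R$, we have $\mathbb E[\psi's_j]=\partial_j\mathbb E\psi'=\boldsymbol 1_e[j]$. Hence $\mathbb E[\psi'\psi_R]=V_R$, and
$$\|\psi'-\psi_R\|^2=\|\psi'\|^2-V_R.\tag{11}$$
In particular, $V_1\le\dots\le V_T\le\widetilde V$, and the equality in the lemma holds. Set $D(R)=\widetilde V-V_R$.

*Improving the boundary.* Let $2\le R'\le T/2$. At each boundary node of $B_{R'}$, apply the sampler of Lemma 3 to the noisy observations beyond it. The sampler is computed at the true lengths and then frozen. For large $T$, the result $\widetilde A_{R'}$ is a noisy observation of $A_{R'}$ of quality at least $\eta_*/2$.

The frozen sampler commutes with permutations. For all nearby lengths, $\widetilde A_{R'}$ therefore follows the model on $B_{R'}$ with lengths $t'$ that depend smoothly on $\boldsymbol q$ and satisfy $t'_e=q_e$. Take an influence function $\psi'$ in this model, with all coordinates of $t'$ free, and average it over the randomness of the sampler. By the chain rule, the average is an influence function for the original noisy observation. Thus
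$$\widetilde V\le\|\psi'\|^2.\tag{12}$$
The pendant lengths in $t'$ are at most $g+\log(2/\eta_*)$, so Lemma 5 applies uniformly. In particular, $\widetilde V\le C$.

*Approximating $\psi_R$.* Let $1\le R<R'$ and $\psi=\mathbb E[\psi_R\mid\widetilde A_{R'}]$. By (11),
$$\|\psi_R-\mathbb E[\psi_R\mid A_{R'}]\|^2\le\|\psi_R-\psi_{R'}\|^2=V_{R'}-V_R .$$
Let $A^v,\widetilde A^v$ be the parts of $A_{R'},\widetilde A_{R'}$ beyond a boundary node $v$ of $B_R$. These pairs are independent given $A_R$. Subadditivity of entropy and Lemma 4 give
$$I(A_R;A_{R'}\mid\widetilde A_{R'})\le\sum_v\big(H(A^v\mid\widetilde A^v)-H(A^v\mid\widetilde A^v,\sigma_v)\big)\le C2^R\rho^{R'-R}.$$

If both ends of an edge $j$ of length at least $f$ are observed, its score $S_j$ satisfies $|S_j|\le\max(1,1/f)$. The scores of terminal observations are conditional means of these, so they obey the same bound. This gives $V_T\ge1/\mathcal I_{ee}\ge c$. Together with Lemma 5, it also gives $\max|\psi_R|^2\le C2^R$. Pinsker's inequality then bounds $\|\mathbb E[\psi_R\mid A_{R'}]-\psi\|^2$ by $C4^R\rho^{R'-R}$. Therefore
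$$\|\psi_R-\psi\|^2\le V_{R'}-V_R+C4^R\rho^{R'-R}.\tag{13}$$

*Removing the bias.* Work in the model with lengths $t'$. Both $\psi_R$ and $\psi$ are functions of its node states. Its edge scores $S_j$ are independent, centered and bounded. The gradient of $\mathbb E\psi$ is $\boldsymbol 1_e-b$, where $b_j=\mathbb E[(\psi_R-\psi)S_j]$. Bessel's inequality gives $|b|\le C\|\psi_R-\psi\|$.

Let $\tilde s$ be the score vector of $\widetilde A_{R'}$. Then
$$\psi'=\psi+b^\top\mathcal I(t')^{-1}\tilde s$$
is an influence function, and $\|\psi'-\psi\|\le C|b|$ by Lemma 5. Combining (11), (12) and (13),
$$D(R)\le\|\psi'-\psi_R\|^2\le C\big(D(R)-D(R')\big)+C4^R\rho^{R'-R}.$$

*Iteration.* Choose an integer $K\ge2$ with $4\rho^{K-1}\le1/2$, and take $R'=KR$. With $C\ge2$, the last inequality becomes
$$D(KR)\le(1-1/C)D(R)+2^{-R}\qquad\text{whenever }KR\le T/2 .$$
Since $D(1)\le C$, the values $D(K^i)$ decay geometrically in $i$. As $D$ is nonincreasing, $D(T)\le CT^{-c}$. ∎

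### Proof for Theorem 1

We may assume $T$ is large. Let $\boldsymbol A$ collect $A_T$ over the $M$ sites. The prior is a product, so $q_e$ and $\boldsymbol Y$ are independent given $\boldsymbol A$. Thus $p(q_e\mid\tau,\boldsymbol Y)$ is the conditional mean of $p(q_e\mid\boldsymbol A)$ given $\boldsymbol Y$. By convexity,
$$\mathrm{err}(\tau,e)\le\mathbb E\,\mathrm{TV}\big(p(q_e\mid\boldsymbol A),\,Q_e\big).\tag{14}$$

*The posterior given $\boldsymbol A$.* We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It applies to a smooth finite-dimensional model with invertible Fisher information, uniformly consistent tests, and a prior density that is continuous and positive at the true parameter. It states that the total variation distance between the posterior and the normal law with mean $\boldsymbol q+\frac1M\sum_m\mathcal I^{-1}s^{(m)}$ and covariance $\mathcal I^{-1}/M$ tends to zero in probability. Here the superscript $(m)$ denotes evaluation at site $m$.

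The tests exist because $\hat t$ is continuous at the true law. So $p(q_e\mid\boldsymbol A)$ is within $o(1)$ in expected total variation of
$$\mathcal N\Big(q_e+\frac1M\sum_m\psi_T^{(m)},\ \frac{V_T}M\Big).\tag{15}$$
We have averaged over the prior by dominated convergence. The error depends only on the shape of $(B_T,e)$, and there are finitely many shapes. It is therefore uniform in $N,\tau,e$.

*The output of the network.* Condition on $\boldsymbol q$ in the event of Lemma 2. Then $\widehat P$ is an average of $M$ independent probability vectors with mean $P_t$, where every $t_j\in[f,g+6\log T]$ and $t_e=q_e$. Hence $\mathbb E|\widehat P-P_t|^2\le1/M$.

The map $\widehat P\mapsto\hat q$ is smooth near $P_t$ and equals $q_e$ there. Differentiating $\sum_yP_t(y)\psi_t(y)=0$ gives $\sum_yP_t(y)\nabla_t\psi_t(y)=-\boldsymbol 1_e$. So the terms involving the derivative of $\hat t$ cancel, and the derivative of the map at $P_t$ is $\psi_t=\widetilde\psi$. Uniformly over the finitely many shapes and the compact range of $t$,
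$$\hat q=q_e+\frac1M\sum_m\bar\psi^{(m)}+O_{\mathbb P}(M^{-1}),\qquad\widehat V=\widetilde V+o_{\mathbb P}(1).$$
Here $\bar\psi^{(m)}$ is the mean of $\widetilde\psi$ under $\bigotimes_vp_{v,m}$. Since $\widehat V/(M\hat q^2)\to0$ in probability, $Q_e$ is within $o(1)$ in expected total variation of $\mathcal N(\hat q,\widehat V/M)$.

*Comparison.* The variable $\bar\psi$ is the conditional mean of $\widetilde\psi$ given all node states. By Jensen's inequality and Lemma 6, $\|\bar\psi-\psi_T\|^2\le\widetilde V-V_T$. The differences $\bar\psi^{(m)}-\psi_T^{(m)}$ are independent and centered. We also have the elementary bound
$$\mathrm{TV}\big(\mathcal N(a,v),\mathcal N(a',v')\big)\le C\big(|a-a'|/\sqrt v+|v'/v-1|\big).$$
So the expected distance between $Q_e$ and (15), given $\boldsymbol q$, is at most
$$C\sqrt{\widetilde V/V_T-1}+o(1),\tag{16}$$
with an absolute constant $C$. By Lemmas 2 and 6, the right side of (14) is at most $CT^{-c}+C2^{-T}+o(1)$, uniformly in $N,\tau,e$. ∎

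### Proof for Theorem 2

For the last claim, take $f<g^*$ and mix two admissible densities, concentrated near $f$ and near $g$. Some mixture has $2\bar\theta^2=1$, and hence $2\mathbb E\theta^2>1$. Slightly increasing the weight of the second density gives (5).

**The features reveal nothing.** With the lengths integrated out, whole sequences evolve on the tree by the kernel $\mathbb E[(\theta\text{-channel})^{\otimes M}]$. Its eigenvalues are $\mathbb E\theta^j$ for $0\le j\le M$, so its second eigenvalue is $\bar\theta$.

The *census* of a subtree is the multiset of its tip sequences. Mossel & Peres (2003, Theorem 1.5 in the arXiv version) prove the following for any finite-state channel on the complete binary tree with $2|\lambda_2|^2<1$. The laws of the census at depth $n$ under any two root states converge to each other in total variation. So for fixed $M,T$, the censuses beyond the boundary nodes of $B_T$ are jointly asymptotically independent of $q_e$.

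By symmetry, the features in $B_T$ are determined by the boundary node above each labelled tip. List, in the order of the labels, each tip's sequence and boundary node. Because the labels are uniform, this list is a uniform ordering of a multiset determined by the censuses. It determines $Q_e$. Hence $Q_e$ is asymptotically independent of $q_e$, in total variation, as $n\to\infty$.

**The data reveal ancestral sequences.** Fix $\delta\in(0,1/10)$. We find $\eta>0$, $k$ and $M_0$ with the following property. For $M\ge M_0$ and every depth divisible by $k$, the root sequence $\sigma$ of the complete binary tree has a randomized estimator $\hat\sigma$ whose *overlap* $\frac1M\sum_m\hat\sigma_m\sigma_m$ is at least $\eta$ with probability at least $1-\delta$.

The estimator will commute with permutations of the sites and with a global sign change at any site. Its error vector $(\hat\sigma_m\sigma_m)_m$ is then exchangeable, and independent of $\sigma$ and of everything outside the subtree. Depth zero is trivial.

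For the induction step, apply the estimator at the $2^k$ nodes $v$ that are $k$ levels below the root $o$. Their overlaps $\eta_v$ are i.i.d. and independent of the top $k$ levels. Put
$$u_v=\eta_v\Theta_{ov},\qquad C_{vw}=\eta_v\eta_w\Theta_{vw}\ \ (v\ne w),\qquad C_{vv}=1 .$$
Condition on the overlaps and the top lengths. Distinct entries of an error vector then have covariance $O(1/M)$. So $\widehat C_{vw}=\frac1M\sum_m\hat\sigma_{v,m}\hat\sigma_{w,m}$ and $\frac1M\sum_m\sigma_m\hat\sigma_{v,m}$ approximate $C_{vw}$ and $u_v$ with mean square error $O(1/M)$, uniformly in the depth.

Let $\mathcal L,\mathcal R$ be the two halves of these nodes, one below each child of $o$. Define
$$a_v=\operatorname{median}_{w\in\mathcal R}\widehat C_{vw},\qquad Z_m=\sum_{v\in\mathcal L}a_v\hat\sigma_{v,m},\qquad s^2=\frac1M\sum_mZ_m^2,$$
where the median is the average of the two middle values. Let $\hat\sigma_m$ be independent signs whose means are $\lambda Z_m/s$ clipped to $[-1,1]$, or $0$ if $s=0$. This rule has the required symmetries.

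Clipping changes $x$ by at most $x^2$. So the conditional expected overlap is at least $\lambda^2$ whenever
$$\frac1{Ms}\sum_m\sigma_mZ_m\ge2\lambda.\tag{17}$$
We will take $\eta=\lambda^2/2$. It is essential that $\lambda$ can be chosen before $\eta$.

With exact correlations in place of empirical ones, $a_v=u_v\operatorname{median}_{w\in\mathcal R}u_w$. When this median is positive, the left side of (17) becomes $U/\sqrt D$, where
$$U=\sum_{v\in\mathcal L}u_v^2,\qquad D=\sum_{v,w\in\mathcal L}u_vu_wC_{vw}\ge U^2 .$$
Let $\alpha=2\mathbb E\theta^2>1$ and $b=\mathbb E\eta_v^2\ge\eta^2/2$. Grouping pairs by the depth $j$ of their common ancestor gives
$$\mathbb EU=\tfrac12b\alpha^k,\qquad\mathbb ED\le\mathbb EU+b^2\sum_{j\ge1}\alpha^{2k-j}.$$
So $\mathbb ED\le C_\pi(\mathbb EU)^2$ once $\mathbb EU\ge1$.

Let $U'=b\sum_{v\in\mathcal L}\Theta_{ov}^2$. Since $\mathbb E\theta^4\le\mathbb E\theta^2$, we have $\mathbb E(U-U')^2\le\alpha^k$. For fixed $\eta$, this is $o((\mathbb EU)^2)$ as $k\to\infty$. The ratio $U'/\mathbb EU$ is a mean one martingale in $k$ whose law depends only on $\pi$. The same grouping of pairs shows that it is bounded in $L^2$. Its limit is almost surely positive: the probability that it vanishes is less than one and, by splitting at the first branching, solves $x=x^2$.

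These facts and Markov's inequality give $\lambda>0$, depending only on $\delta$ and $\pi$, with the following property. For every $\eta>0$ and all $k$ large in terms of $\eta$, with probability at least $1-\delta/2$,
$$U/\sqrt D\ge3\lambda,\qquad U\ge1,\qquad\operatorname{median}_{w\in\mathcal R}u_w\ge\eta e^{-gk}.$$
The last inequality holds because more than half of the overlaps in $\mathcal R$ are at least $\eta$, with probability tending to one.

Now fix $\eta=\lambda^2/2$ and then $k$. On this event, the left side of (17) is uniformly continuous in the empirical correlations near their exact values. For large $M$, Chebyshev's inequality shows that (17) holds and the overlap is at least $\eta$, with a further failure probability of at most $\delta/2$. This completes the induction.

**Conclusion.** Let $k$ divide $n$. Apply the estimator to the four subtrees of $\tau_n$, numbered $1,2$ at one end of $e$ and $3,4$ at the other. When the overlaps are nonzero,
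$$q_e=\tfrac12\log\frac{C_{12}C_{34}}{C_{13}C_{24}} .$$
For $M$ large, independently of $n$, the empirical version of this formula is within $\delta$ of $q_e$ with probability at least $1-5\delta$.

Let $J$ be the interval of radius $\delta$ around this estimate. Its expected posterior mass is at least $1-5\delta$. When $q_e\in J$, we have $J\subset[q_e-2\delta,q_e+2\delta]$. Asymptotic independence therefore gives
$$\mathbb EQ_e(J)\le5\delta+\omega(\delta)+o(1),$$
where $\omega(\delta)$ is the largest prior mass of an interval of length $4\delta$. The expected error is at least $1-10\delta-\omega(\delta)-o(1)$, and $\omega(\delta)\to0$ as $\delta\to0$. ∎

### Proof for Theorem 3

*The neighborhood of $e$.* Let $\tau_0$ be the smaller side of $e$. Let $v_1,v_2,\dots$ be the path that starts at the other endpoint of $e$ and always enters the larger subtree. Let $\tau_j$ be the subtree hanging from $v_j$.

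Order the two sides of $e$, and all pairs of children, at random. The two sides are then independent critical binary Galton–Watson trees, conditioned to have $N$ tips in total. Let $p_n\sim cn^{-3/2}$ be the probability that one such tree has $n$ tips. The conditioning event has probability $2p_N$. Given shapes $\tau_0,\dots,\tau_{J+1}$ with $s<N/2$ tips in total therefore occur with probability $p_{N-s}/p_N$ times the product of their Galton–Watson probabilities. As $N\to\infty$, these subtrees converge to independent finite trees, each of which is a single tip with probability $1/2$.

Fix a nondegenerate compact interval inside $(f,g)$. Call $j\in[2,J]$ *good* if $\tau_{j-1},\tau_j,\tau_{j+1}$ are single tips and the five edges joining these tips have lengths in that interval. Given $\varepsilon>0$ and an integer $k$, choose $J$, then $N_0$ and $T_0$, sufficiently large. For $N\ge N_0$ and $T\ge T_0$, with probability at least $1-\varepsilon$, there are at least $k$ good indices and $B_T$ contains $\tau_0,\dots,\tau_{J+1}$. We work on this event. Constants below depend only on $r$ and the compact interval.

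*Efficiency.* For $2\le j\le J+1$, let $A_j$ now denote the tip states of $\tau_0,\dots,\tau_{j-1}$ together with $\sigma_{v_j}$. Let $\psi_j$ and $V_j$ be its efficient influence function and variance. Let $\widetilde\psi$ and $\widetilde V$ be those of the tips in $B_T$. Identity (11) holds with the tree spanned by $A_j$ in place of $B_R$, so $V_j\le V_{j+1}\le\widetilde V$.

Let $j$ be good. Every function on $\Omega$ is affine, so
$$\psi_j=h_0+\langle h,\sigma_{v_j}\rangle,$$
where $h_0$ and $h$ depend on the tips of $\tau_0,\dots,\tau_{j-1}$. The three edges at $v_j$ have lengths bounded below. Every value of $\sigma_{v_j}$ therefore has conditional probability at least $c$ given $A_{j+1}$. It follows that
$$V_{j+1}-V_j=\|\psi_{j+1}-\psi_j\|^2\ge\mathbb E\,\mathrm{Var}(\psi_j\mid A_{j+1})\ge c\,\mathbb E|h|^2 .$$

Let $y$ be the state of the tip $\tau_j$, and $\ell$ the length of its edge. The correlations of the three tips determine $\ell$, and give an influence function $\varphi$ for $\ell$ with $|\varphi|\le C$. Define the following function of the tips, with its coefficients frozen at the true lengths:
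$$\psi'=h_0+e^{\ell}\langle h,y\rangle+\mathbb E\langle h,\sigma_{v_j}\rangle\,\varphi .$$
Under lengths $\boldsymbol q'$, the middle term has mean $e^{\ell-\ell'}\mathbb E_{\boldsymbol q'}\langle h,\sigma_{v_j}\rangle$. The last term cancels the derivative in $\ell'$. So $\psi'$ is an influence function for $q_e$, and
$$\widetilde V-V_j\le\|\psi'-\psi_j\|^2\le C\,\mathbb E|h|^2\le C(V_{j+1}-V_j).$$
Each good index thus shrinks $\widetilde V-V_j$ by a factor $1-1/C$. Hence
$$\|\widetilde\psi-\psi_{J+1}\|^2=\widetilde V-V_{J+1}\le(1-1/C)^k\,\widetilde V .$$

*Conclusion.* Repeat the argument from (14) to (16), with $A_{J+1}$ in place of $A_T$ and with $\bar\psi=\widetilde\psi$. All quantities on the right side of (14) depend only on $B_T$ and its lengths and states. Pointwise convergence, dominated convergence and the finiteness of the set of shapes therefore give uniformity in $N$. For $k$ large, the expected error is at most $2\varepsilon+o(1)$ for all $N\ge N_0$.

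If $N<N_0\le T$, then $B_T=\tau$, and the same argument with the tips as the exact observation gives error $o(1)$. ∎

## Appendix B. Related Works

Linear estimators of ancestral states go back to Kesten & Stigum (1966), and Lemma 3 is a form of the estimate of Evans et al. (2000). Mossel (2004) and Daskalakis et al. (2011) reconstruct topologies from $O(\log N)$ sites by estimating ancestral sequences recursively. The recursion in Theorem 2 follows that idea, but learns its weights from a number of sites that does not grow with the tree.

The strategy of refining a weak global estimate by local belief propagation is due to Mossel et al. (2016). Moitra et al. (2020) used it to reconstruct root states with shallow circuits, and Baranwal (2026) studies a Kesten–Stigum dichotomy for message passing depth in node classification. These works estimate discrete states. Here the target is the posterior of a continuous parameter in the presence of unboundedly many nuisance parameters.

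Yu & Polyanskiy (2022) proved uniqueness of the nontrivial belief propagation fixed point for the Ising model by strengthening the stringy tree lemma of Evans et al. (2000). The two-state part of Lemma 4 follows their strategy. It uses the less noisy order, which Gu et al. (2020) applied to broadcasting, and inequality (7) supplies an exponential rate that is uniform over inhomogeneous bifurcating trees. The Bhattacharyya potential in the other part of Lemma 4 was used for two states by Abbe et al. (2021), and Gu & Polyanskiy (2023) developed potential arguments for the Potts model.

Clancy et al. (2025a) bound the population Hessian on a neighborhood of the true parameter, for two states and sufficiently short branches. Lemma 5 concerns only the true parameter, but holds for any number of states throughout the Kesten–Stigum phase. The iteration that ends the proof of Lemma 6 is the hole-filling argument of Widman (1971).
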